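# Modular Counting Is the Only Obstruction to Learning Finite-State Reasoning from Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) tells a model only whether its final answer is correct. Barzilai, Wolf and Basri asked which compositions of known skills can be learned from this feedback, and gave a sufficient condition. We give a necessary and sufficient condition for finite-state skills that can be sequenced and can branch on the input. Fix any such library, and let prompts have independent symbols. If no operation of the library moves states around a cycle, then every composition of $S$ skills is learnable to error $\epsilon$ with $\mathrm{poly}(S,1/\epsilon)$ rollouts and time. Otherwise, every learner that observes only its skill choices and their rewards needs $e^{\Omega(S)}$ rollouts. The positive result uses no advantage assumption, curriculum or informative base model. It follows from a new inequality for aperiodic monoids, which implies that the joint advantages of boundedly many steps determine the whole composition. The same inequality gives polynomial-time proper learning of constant-width aperiodic read-once branching programs from random examples.

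## 1 Introduction

In RLVR, a language model writes a chain of thought (CoT), a verifier checks the answer, and the resulting bit is the only training signal (Guo et al., 2025). The model may already have every skill that the problem requires. It still has to find out which skill belongs at which step, among exponentially many possibilities. For which problems is the verifier's bit enough?

Barzilai et al. (2026) formalized this question by treating each CoT step as a choice from a library of deterministic tasks. They showed that REINFORCE converges when each correct task, taken on its own, raises the probability of success throughout training. They also showed that this advantage is exponentially small for parity. Their results leave two questions open. Can a problem be learnable when single steps have no advantage? Are there hard problems that have nothing to do with parity?

We answer both questions for finite-state reasoning, in which each step reads one prompt symbol and updates a bounded scratchpad. This setting contains parity, the carry chain of long addition, and state tracking with any fixed number of states.

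Our main result is a dichotomy. A library has a *counter* if one of its operations moves two or more states around a cycle. With a counter, learning requires exponentially many rollouts. Without one, **every** composition is learnable in polynomial time. No library has intermediate complexity.

The positive half is the difficult one. A target can depend on all $S$ steps, mistakes can cancel, and the effect of a step can be confined to rare prompts. We prove that a counter-free target is nevertheless determined by the success rates of compositions that idle at all but a bounded number of steps. Our learner measures these rates and reconstructs the target by a beam search. It is not a policy-gradient method, and we show that REINFORCE from a uniform base model cannot achieve the same guarantee.

**Contributions.**

- In Theorem 5.2, we show that joint task advantages of bounded order robustly determine every counter-free composition.
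- In Theorem 5.3, we prove the dichotomy between polynomial and exponential learning.
- In Theorem 5.4, we prove the underlying inequality: a function computed by a read-once program over an aperiodic monoid keeps a polynomial fraction of its norm under very strong input noise.
- In Section 6.1, we derive learning algorithms for star-free concepts and monotone branching programs, and show that the polynomial's degree must grow with the library.
- In Section 6.2, we quantify how informative a base model must be to overcome a counter, and prove the limitation of REINFORCE stated above.

## 2 Related Work

**RLVR and compositional reasoning.** The task-selection model and the question are due to Barzilai et al. (2026). Chen et al. (2026) determine the optimal gradient-flow time for fixed families of equality tasks through a reward-leap order. They also treat other verifiers under a no-cancellation assumption, using the lowest nonzero degree of the reward polynomial. Our joint advantages are a related notion. We prove that a bounded order suffices at every length, without excluding cancellation.

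Huang et al. (2026) and Rajaraman et al. (2026) study curricula for state tracking. Mousavi-Hosseini and Erdogdu (2026) prove a base-model barrier for linear autoregressive policies, in line with the experiments of Yue et al. (2025). Allchin (2026) finds empirically that permutation structure predicts a failure to learn hidden state from reward.

**Learning automata and branching programs.** Group structure is a known source of statistical query hardness, for parities (Blum et al., 1994) and for permutation semiautomata (Giapitzakis et al., 2025). Our contribution is the converse for fixed libraries.

Gavaldà et al. (2006) and Gavaldà and Thérien (2009) relate learnability to the algebra of monoids. They consider exact learning with queries and allow repeated reads, and their efficient algorithms cover proper subclasses of the aperiodic monoids. From random examples, polynomial-time algorithms are known for width-two programs (Ergün et al., 1995), read-once formulas (Schapire, 1994) and random automata (Cheng, 2026). For arbitrary aperiodic read-once programs, the best earlier bound we know is quasipolynomial. It follows from their containment in $\mathsf{AC}^0$ (Barrington and Thérien, 1988) and the algorithm of Linial et al. (1993).

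**Techniques.** Low-order statistics are known to determine polynomial threshold functions (Diakonikolas and Kane, 2019) and mixtures of subcubes (Chen and Moitra, 2019). Rank concentration gives exact statements of a similar kind for algebraic branching programs after a suitable shift of the variables (see Gurjar et al., 2017). We need a quantitative statement at a prescribed distribution.

Our induction over ideals follows Schützenberger (1965). The main new ingredient is Lemma A.1. The beam search combines Angluin's (1987) idea of comparing prefixes by their continuations with the usual trimming of a dynamic program. The lower bound adapts standard correlation arguments (Blum et al., 1994; Steinhardt et al., 2016).

## 3 Finite-State Compositions

A finite-state task reads the current prompt symbol and uses it to choose an operation on the scratchpad. We write $qm$ for the result of applying operation $m$ to state $q$, and $mm'$ for $m$ followed by $m'$.

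**Definition 3.1 (Library).** A library consists of a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, a finite state set $Q$, a start state $q_0$, an answer map $\mathrm{out}$ on $Q$, and a set $M$ of maps $Q\to Q$ that contains the identity and is closed under composition. Its task set $\mathbb T$ consists of all maps $\Sigma\to M$. A composition $a\in\mathbb T^S$ computes
$$f_a(x)=\mathrm{out}\big(q_0\,a_1(x_1)a_2(x_2)\cdots a_S(x_S)\big),\qquad x\in\Sigma^S.$$

The intermediate states are the CoT tokens, so these are autoregressive compositions in the sense of Barzilai et al. Any set of primitive operations generates a library. The *idle* task applies the identity on every symbol. A sequence of tasks is *$k$-sparse* if at most $k$ of them are not idle.

**Definition 3.2 (Counter).** A counter of length $p\ge2$ is an operation $m\in M$ together with distinct states $c_0,\dots,c_{p-1}$ such that $c_im=c_{i+1\bmod p}$.

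A library is counter-free exactly when the monoid $M$ is *aperiodic*, meaning that for some $n$ we have $m^n=m^{n+1}$ for all $m\in M$.

For example, a carry bit is kept, cleared or set, and these operations are counter-free. So are order-preserving maps on an ordered state set, which include counting up to a threshold. Flipping a bit is a counter of length two.

## 4 Setting and Preliminaries

**Prompts and verifier.** The symbols $x_1,\dots,x_S$ are independent draws from a known distribution $\mu$ with rational probabilities, the smallest of which is $\mu_0>0$. An unknown target $\tau\in\mathbb T^S$ defines the correct answers. A *rollout* of $a$ draws a fresh prompt and returns the bit $\mathbf 1[f_a(x)=f_\tau(x)]$. Its success rate is
$$R_\tau(a)=\mathbb P\big(f_a(x)=f_\tau(x)\big).$$

**Learners.** A learner knows the library, chooses compositions adaptively, and observes their rewards. It outputs a composition or a distribution over compositions. Its *error* is the probability that the output fails the verifier. This is the information used by the updates of Barzilai et al., whose task probabilities do not depend on the prefix. Section 6.2 also allows several rollouts on one prompt.

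**Assumption 4.1 (No redundant states).** Every state equals $q_0m$ for some $m\in M$. For any states $q\ne q'$, some $m\in M$ has $\mathrm{out}(qm)\ne\mathrm{out}(q'm)$.

This loses no generality, since deleting unreachable states and merging indistinguishable ones preserves the functions $f_a$. Throughout, the library and $\mu$ are fixed. Constants and polynomials may depend on them, but not on $S$ or the target.

## 5 Main Results: A Dichotomy for Learning from Verifiable Rewards

The task-advantage ratio of Barzilai et al. measures the effect of one choice. We measure the effect of several choices made together.

**Definition 5.1 (Joint advantage).** Assign a task $\sigma_s$ to each step $s$ in a set $T$. For $T'\subseteq T$, let $b_{T'}$ use these tasks on $T'$ and idle elsewhere. The joint advantage of the assignment is
$$\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}R_\tau(b_{T'}),$$
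and its order is $|T|$.

At order one, this is the numerator minus the denominator of the task-advantage ratio, for a policy that chooses between $\sigma_s$ and idling at step $s$ and idles elsewhere. By inclusion–exclusion, the advantages of order at most $k$ carry the same information as the success rates of the $k$-sparse compositions.

**Theorem 5.2.** *For every counter-free library there are constants $k$ and $c>0$ such that the following holds for all $S$ and $\epsilon\in(0,1)$. If two targets disagree on a random prompt with probability at least $\epsilon$, then some joint advantage of order at most $k$ differs between them by at least $c(\epsilon/S)^k$.*

The order $k$ is independent of both the length and the accuracy.

### 5.1 Which Libraries Are Learnable

Theorem 5.2 shows that polynomially many rollouts contain enough information. The next theorem adds an efficient reconstruction and a converse.

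**Theorem 5.3 (Dichotomy).** *Fix a library satisfying Assumption 4.1.*

**(a)** *Suppose it is counter-free. There is a learner that, for all $S$, all $\epsilon,\delta\in(0,1/2)$ and every target, outputs a composition of error at most $\epsilon$ with probability at least $1-\delta$. Its running time and number of rollouts are polynomial in $S$, $1/\epsilon$ and $\log(1/\delta)$. Its rollouts are chosen in advance, and each has $O(1)$ non-idle steps.*

**(b)** *Suppose it has a counter. There is $c>0$ such that, for all large $S$, any learner that reaches error at most $1/(5|Q|)$ with probability at least $1/2$ on every target needs $e^{cS}$ rollouts. This holds regardless of its running time.*

In part (a), the learner need never sample the target or a good approximation to it. It infers a long computation from the partial successes of short ones.

### 5.2 Counter-Free Computations Survive Noise

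Fix $\gamma\in(0,1)$. Given a random prompt $x$, form $x'$ by independently keeping each symbol with probability $\gamma$ and otherwise resampling it from $\mu$. For real functions of any subset of the symbols, define
$$\langle g,h\rangle_*=\mathbb E[g(x)h(x')],\qquad \|g\|_*^2=\langle g,g\rangle_*,\qquad \|g\|_1=\mathbb E|g(x)|.$$
The squared norm $\|g\|_*^2$ weights the degree-$d$ component of $g$ by $\gamma^d$. For the parity of $S$ uniform signs, $\|g\|_1=1$ and $\|g\|_*=\gamma^{S/2}$. A loss of this size requires a counter.

**Theorem 5.4.** *Let $M$ be a finite aperiodic monoid and set $C_M=(18|M|^2)^{2|M|}$. For any maps $a_1,\dots,a_S:\Sigma\to M$ and $\beta:M\to\mathbb R$, let $g(x)=\beta(a_1(x_1)\cdots a_S(x_S))$. If $0<\gamma\le\min\{\mu_0/S,\ 1/(4|M|^2)\}$, then*
$$\|g\|_*\ge\gamma^{C_M}\|g\|_1.$$

We apply this inequality to the difference of two compositions, which is computed over the aperiodic monoid $M\times M$. Resampling a symbol has the same effect as replacing the task that reads it by a random constant operation. For small $\gamma$, the resulting composition is almost always equivalent to a sparse one. Sparse rollouts therefore measure the relevant inner products. All proofs are in the appendix.

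## 6 What Determines the Cost of Learning?

### 6.1 The Structure of the Library

**Classes without counters.** Success rates can also be estimated from labeled examples. The tasks available to the target then need no closure property.

**Corollary 6.1.** *The following classes are properly learnable from random examples under $\mu^S$, in time polynomial in $S$, $1/\epsilon$ and $\log(1/\delta)$.*

1. *For a fixed finite set $A$ and a fixed star-free language $\mathcal L\subseteq(\Sigma\times A)^*$, the functions $x\mapsto\mathbf 1[(x_1,\alpha_1)\cdots(x_S,\alpha_S)\in\mathcal L]$ with unknown $\alpha\in A^S$.*
2. *Constant-width read-once branching programs with order-preserving transitions and known variable order.*

Star-free languages are those definable in first-order logic with order (McNaughton and Papert, 1971). The first item therefore learns the unknown position predicates of any fixed first-order formula. The second item is the monotone model studied by Doron et al. (2021).

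**The degree must grow.** No single order of advantage works for all counter-free libraries.

**Proposition 6.2.** *For each $r\ge2$, there is a counter-free library on $2r+1$ states for which learning to error $1/5$ with probability $1/2$, on uniform bits, requires $\Omega(S^r)$ rollouts. On the hard targets, all joint advantages of orders $1,\dots,r-1$ vanish.*

These targets are still learnable in polynomial time by Theorem 5.3(a).

### 6.2 The Role of the Base Model

**With a counter, the base model must already cover the target.** Represent the base model's knowledge by a distribution $\pi_0$ from which the target is drawn. Then $\alpha=\sum_\tau\pi_0(\tau)^2$ is the probability that one sample from the base model equals the target.

We allow stronger feedback here. A learner has *$G$-valued feedback* if, before each prompt is drawn, it chooses any function of $(x,f_\tau(x))$ with at most $G$ values, and then observes its value.

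**Proposition 6.3.** *Suppose a library satisfying Assumption 4.1 has a counter of length $p$. For all large $S$, there is a family of $e^{\Omega(S)}$ targets with the following property. For every distribution $\pi_0$ on this family, a learner that knows $\pi_0$ and receives $G$-valued feedback on $N$ prompts reaches error at most $1/(5|Q|)$ with probability at most*
$$\sqrt{e\,\alpha\,(2pGN+1)}.$$

A single rollout has $G=2$, so constant success probability requires $N=\Omega(1/\alpha)$ when $\alpha$ is small. A group of $n$ rollouts has $G=2^n$. The bound also covers resampling on one prompt until success, as in Barzilai et al. The candidate task sequences can be drawn in advance, and the feedback is the index of the first success. A total budget of $N$ rollouts then gives $G\le N+1$.

**Without a counter, the algorithm matters.** Take $Q=\Sigma=\{0,1\}$, uniform prompts, and the operations keep, clear and set. The answer is the final state. Let the target write $x_1$ and then idle.

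**Proposition 6.4.** *Run REINFORCE on this problem with a separate softmax over tasks at each step, initialized uniformly, and a fresh prompt for each rollout. For any learning rate and batch size, the expected success rate after $N$ rollouts is at most $1/2+(N+1)3^{1-S}$.*

Thus an exponentially long plateau in training does not show that outcome feedback is insufficient for the problem.

## 7 Discussion

For a fixed finite-state library, learnability from verifiable rewards is decided by whether its operations can cycle states. The condition can be checked from the library alone. Parity and its analogues for other moduli account for all superpolynomial hardness in this model.

The result has limits. Our exponent is very large, while Proposition 6.2 forces only linear growth in the number of states. The lower bound uses the closure properties in Definition 3.1. It extends to statistical query learners, but not to all learners that inspect prompts, since Gaussian elimination learns noiseless parities. Some restriction on prompts is also to be expected: distribution-free learning of width-three programs is as hard as learning DNF (Ergün et al., 1995).

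The main remaining question is whether a policy-gradient method, with a suitable exploration rule or objective, can learn every counter-free library in polynomial time.

## A Proofs for Section 5

### A.1 Additional Notation

We write $(s,t]=\{s+1,\dots,t\}$, and $g_z$ for the function obtained from $g$ by fixing some symbols to $z$. Expectations over $z$ use the product distribution. We assume $\gamma\le\mu_0/S$ throughout.

On one symbol, $\|g\|_*^2=(\mathbb Eg)^2+\gamma\operatorname{Var}(g)$. On several symbols, $\langle\cdot,\cdot\rangle_*$ is the tensor product of these forms, so it is an inner product. It satisfies
$$|\mathbb Eg|\le\|g\|_*\le2\|g\|_1.\tag{1}$$
The first inequality is Cauchy–Schwarz against the constant function. For the second, the law of $(x,x')$ has density at most $(1+\gamma/\mu_0)^S\le e$ relative to two independent prompts, so $\|g\|_*^2\le e\|g\|_1^2$.

If $z$ is a single symbol, then $\|g\|_*^2=\gamma\,\mathbb E_z\|g_z\|_*^2+(1-\gamma)\|\mathbb E_zg_z\|_*^2$. Hence
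$$\mathbb E_z\|g_z\|_*\le\gamma^{-1/2}\|g\|_*.\tag{2}$$

We call $g$ *$L$-visible* if $\|g\|_1\le L\|g\|_*$.

### A.2 An Extension Lemma

The following lemma combines visibility on prefixes with visibility on suffixes. Its exponent depends only on the dimension and not on the length.

**Lemma A.1.** *Let $n\le S$, $w\ge1$ and $L\ge\max\{1/\gamma,4w^2\}$. For $0\le t\le n$, let $\mathcal F_t$ be a vector space of real functions of $x_{t+1},\dots,x_n$, of dimension at most $w$. Suppose that for every $s<t$ and $g\in\mathcal F_s$, we have $g_z\in\mathcal F_t$ for all $z\in\Sigma^{(s,t]}$, and there is a set $E\subseteq\Sigma^{(s,t]}$ such that:*

1. *$g_z$ is $L$-visible for every $z\in E$;*
2. *for every linear functional $c$ on $\mathcal F_t$, the function $z\mapsto c(g_z)\mathbf 1[z\notin E]$ is $L$-visible.*

*Then every $g\in\mathcal F_0$ is $L^{18w^2}$-visible.*

*Proof.* The case $n=0$ is trivial. Note that $L\ge S$ and $L\ge4$. For $g\in\mathcal F_s$ and $s\le t$, define
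$$\ell_{s,t}(g)=\mathbb E_{z\in\Sigma^{(s,t]}}\|g_z\|_*.$$
This quantity interpolates between the two norms, since $\ell_{s,s}(g)=\|g\|_*$ and $\ell_{s,n}(g)=\|g\|_1$.

**Step 1: a basis at each time.** By John's (1948) theorem, $\mathcal F_t$ has a Euclidean norm $|\cdot|$ with $\|h\|_1\le|h|\le\sqrt w\|h\|_1$. Choose a basis $e_1,e_2,\dots$ that is orthonormal for this norm and orthogonal for $\langle\cdot,\cdot\rangle_*$. Order it so that $\lambda_i(t):=\|e_i\|_*$ is nonincreasing in $i$, and set $\lambda_i(t)=0$ for $i>\dim\mathcal F_t$.

Let $c_i$ be the coordinate functionals. Then $\|e_i\|_1\le1$ and $|c_i(h)|\le\sqrt w\|h\|_1$. Moreover,
$$\|h\|_*\le\sqrt w\,\lambda_{d+1}(t)\,\|h\|_1\qquad\text{for }h\in\operatorname{span}\{e_i:i>d\}.\tag{3}$$

For $s<t$, $g\in\mathcal F_s$ and $i\le\dim\mathcal F_t$, we claim that
$$\mathbb E_z|c_i(g_z)|\le\frac{L\|g\|_*}{\lambda_i(t)}+3\sqrt w\,L^2\,\ell_{s,t}(g).\tag{4}$$
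Let $\phi(z)=c_i(g_z)$. The terms of $g=\sum_jc_j(g_z)e_j$ are orthogonal for $\langle\cdot,\cdot\rangle_*$, so $\lambda_i(t)\|\phi\|_*\le\|g\|_*$. Hypothesis 1 gives $\|\phi\mathbf 1_E\|_1\le\sqrt wL\,\ell_{s,t}(g)$. Hypothesis 2 and (1) give
$$\|\phi\|_1\le L\|\phi-\phi\mathbf 1_E\|_*+\|\phi\mathbf 1_E\|_1\le L\|\phi\|_*+(2L+1)\|\phi\mathbf 1_E\|_1.$$
This proves (4).

**Step 2: induction on the number of large $\lambda_i$.** Define
$$\nu(0,j)=j+2,\qquad \nu(d,j)=\nu(d-1,j+6)+j+7.$$

*Claim.* Let $0\le d\le w$, $j\ge1$ and $s<t$. If $\lambda_{d+1}(t')\le L^{-\nu(d,j)}$ whenever $s<t'<t$, then
$$\ell_{s,t}(g)\le L^{-j}\|g\|_1+L^{\nu(d,j)}\|g\|_*\qquad\text{for all }g\in\mathcal F_s.\tag{5}$$

First let $d=0$. By (2), $\ell_{s,t}(g)\le L\,\ell_{s,t-1}(g)$. If $t-1=s$, the right side is $L\|g\|_*$. Otherwise, (3) bounds it by $L\sqrt wL^{-j-2}\|g\|_1\le L^{-j}\|g\|_1$.

Now let $d\ge1$. Put $j'=j+6$ and $\nu'=\nu(d-1,j')$, so that $\nu:=\nu(d,j)=\nu'+j'+1$. Write
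$$\Phi(h)=L^{-j'}\|h\|_1+L^{\nu'}\|h\|_*.$$
Let $t_1<\dots<t_r$ be all the times strictly between $s$ and $t$ at which $\lambda_d>L^{-\nu'}$. Set $t_0=s$ and $t_{r+1}=t$. The claim for $d-1$ applies between consecutive times in this list, so
$$\ell_{t_i,t_{i+1}}(h)\le\Phi(h)\qquad\text{for }h\in\mathcal F_{t_i},\ 0\le i\le r.\tag{6}$$
If $r=0$, this implies (5). Assume $r\ge1$.

At each of $t_1,\dots,t_r$, let $\Pi$ be the coordinate projection onto the first $d$ basis vectors. For $i<r$ and $h\in\mathcal F_{t_i}$, sum (4) over these coordinates at time $t_{i+1}$ and apply (6):
$$\mathbb E_z\|\Pi h_z\|_1\le w\Big(L^{\nu'+1}\|h\|_*+3\sqrt wL^2\Phi(h)\Big)\le L^3\Phi(h).\tag{7}$$

Reveal the symbols from left to right, and split off the projected part at each time $t_i$. Formally, let $h^0=g$, let $z_i$ be the random symbols on $(t_{i-1},t_i]$, and set
$$v^i=\Pi\big((h^{i-1})_{z_i}\big),\qquad h^i=(h^{i-1})_{z_i}-v^i,\qquad m_i=\mathbb E\|h^i\|_1\qquad(1\le i\le r).$$
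For $i\ge1$, the claim's hypothesis and (3) give $\|h^i\|_*\le L^{1-\nu}\|h^i\|_1$. Therefore $\Phi(h^i)\le2L^{-j'}\|h^i\|_1$. Since $z_{i+1}$ is independent of $h^i$, (7) yields
$$\mathbb E\|v^1\|_1\le L^3\Phi(g),\qquad \mathbb E\|v^{i+1}\|_1\le2L^{3-j'}m_i\quad(1\le i<r).$$
In particular, $m_{i+1}\le(1+2L^{3-j'})m_i$. The map $I-\Pi$ is a contraction for the Euclidean norm, so $m_1\le\sqrt w\|g\|_1$. Since $r\le L$ and $j'\ge7$, we obtain
$$m_i\le2\sqrt w\|g\|_1\le\tfrac L2\|g\|_1\qquad(1\le i\le r).$$

Once all the symbols on $(s,t]$ are fixed, the restriction of $g$ is the sum of the restrictions of $h^r,v^1,\dots,v^r$. Apply (6) to $h^r$ and (1) to the other terms:
$$\begin{aligned}
\ell_{s,t}(g)&\le\mathbb E\,\Phi(h^r)+2\sum_{i=1}^r\mathbb E\|v^i\|_1\\
&\le(L+2L^3+2L^5)L^{-j'}\|g\|_1+2L^{\nu'+3}\|g\|_*\\
&\le L^{-j}\|g\|_1+L^\nu\|g\|_*.
\end{aligned}$$
This proves the claim.

**Step 3: conclusion.** For $d=w$, the claim's hypothesis always holds because $\lambda_{w+1}=0$. Taking $j=1$, $s=0$ and $t=n$ gives
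$$\|g\|_1\le L^{-1}\|g\|_1+L^{\nu(w,1)}\|g\|_*.$$
Thus $g$ is $L^{\nu(w,1)+1}$-visible, and $\nu(w,1)+1=3w^2+11w+4\le18w^2$. ∎

Reversing the order of the symbols gives the same lemma for restrictions made from right to left.

### A.3 Proof of Theorem 5.4

Aperiodicity enters only through the following standard fact.

**Lemma A.2.** *Let $M$ be aperiodic, and let $m=utv$ and $m'=ut'v$. If $u$ and $v$ both belong to $MmM\cap Mm'M$, then $m=m'$.*

*Proof.* If $y=\alpha y\beta$ in $M$, then $y=\alpha^ny\beta^n$ for all $n$. Aperiodicity then gives the cancellation rule $y=\alpha y=y\beta$.

Write $u=\alpha m\beta=\alpha\,u\,(tv\beta)$. Cancellation gives $u=m\beta$, so $m'=mr$ for some $r$. Similarly, $v=\alpha'm'\beta'=(\alpha'ut')\,v\,\beta'$ gives $v=\alpha'm'$, so $m=r'm'$ for some $r'$. Hence $m=r'mr$, and cancellation gives $m=mr=m'$. ∎

*Proof of Theorem 5.4.* Let $w=|M|$. For an interval $I$, let $X_I$ be the ordered product of $a_s(x_s)$ over $s\in I$. Call $P\subseteq M$ *factor-closed* if $umv\in P$ implies $m\in P$. We prove the following by induction on $|P|$.

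> If $P$ is factor-closed, $\beta$ is supported on $P$, and $I$ is any interval, then $\beta(X_I)$ is $L_P$-visible, where $L_P=\gamma^{-(18w^2)^{2|P|}}$.

The case $P=\emptyset$ is trivial, and $P=M$ is the theorem.

For nonempty $P$, choose $m_0\in P$ with $Mm_0M$ minimal under inclusion. Let $J=\{m:MmM=Mm_0M\}$, which is a subset of $P$. By minimality, any element of $P$ with a factor in $J$ belongs to $J$. Hence $P'=P\setminus J$ is factor-closed. Put $L=L_{P'}$, so that $L\ge1/\gamma\ge4w^2$.

Below, $\beta$ ranges over the functions supported on $P$. For any $u,v\in M$, the function $m\mapsto\beta(umv)$ is again supported on $P$. It is zero if $u\notin P$ or $v\notin P$. We number the positions of the interval $I$ as $1,\dots,n$.

**Both ends in $J$.** Let $u,v\in J$. Every element of $uMv\cap P$ belongs to $J$, so Lemma A.2 shows that there is at most one such element. Thus $\beta(uX_Iv)$ takes at most one nonzero value. By (1), it is $1$-visible.

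**The left end in $J$.** Fix $u\in J$. Apply Lemma A.1 from right to left to the spaces of functions $\beta(uX_{(0,t]})$. They have dimension at most $w$ and are closed under fixing final symbols. For $g=\beta(uX_{(0,s]})$ and $t<s$, take
$$E=\{z:X_{(t,s]}(z)\notin P'\}.$$
The restriction is $g_z=\beta(uX_{(0,t]}v)$ with $v=X_{(t,s]}(z)$. If $z\in E$, then either $v\notin P$ and $g_z=0$, or $v\in J$ and the previous case applies. This verifies hypothesis 1.

For any functional $c$, the function $c(g_z)\mathbf 1[z\notin E]$ depends only on $X_{(t,s]}(z)$ and vanishes unless that element lies in $P'$. It is $L$-visible by induction, which verifies hypothesis 2. Hence $\beta(uX_I)$ is $L_1$-visible, where $L_1=L^{18w^2}$.

**The general case.** Apply Lemma A.1 from left to right, with parameter $L_1$, to the spaces of functions $\beta(X_{(t,n]})$. Take $E=\{z:X_{(s,t]}(z)\notin P'\}$. For $z\in E$, the restriction is zero or has the form $\beta(uX_{(t,n]})$ with $u\in J$. Hypothesis 1 therefore follows from the preceding case. Hypothesis 2 follows by induction exactly as before. We conclude that $\beta(X_I)$ is visible with parameter $L^{(18w^2)^2}\le L_P$. ∎

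### A.4 Proof of Theorem 5.2

Let $C=C_{M\times M}$ and set
$$\gamma=\frac{\mu_0\epsilon}{100|M|^4S^2},\qquad k=4C+6,\qquad \zeta=\gamma^{2C+2},\qquad \eta=\gamma\zeta.\tag{8}$$
Theorem 5.4 applies to $M\times M$ with this $\gamma$. Reachability of all states gives $|Q|\le|M|$, so $\gamma\le\epsilon/|Q|$.

For a sequence of tasks $a$, define a random sequence $\tilde a$ as follows. Independently at each step, keep $a_s$ with probability $\gamma$. Otherwise, replace it by the constant task with value $a_s(z_s)$, where $z_s\sim\mu$. Running $\tilde a$ on $x$ is the same as running $a$ on $x'$.

Call two task sequences *equivalent* if their products in $M$ agree on every input. If at most $k$ steps are kept, then $\tilde a$ is equivalent to a $k$-sparse sequence. Indeed, we can multiply each stretch of constants into an adjacent kept task, or into the first position if no task is kept. Since $S\gamma\le\sqrt\gamma$,
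$$\mathbb P(\text{more than }k\text{ steps are kept})\le(S\gamma)^{k+1}\le\eta.\tag{9}$$

For compositions $a,b$, define
$$K(a,b)=\mathbb E\,R_b(\tilde a)=\sum_y\big\langle\mathbf 1[f_a=y],\mathbf 1[f_b=y]\big\rangle_*,$$
which is symmetric in $a$ and $b$. Let
$$D(a,b)=K(a,a)-2K(a,b)+K(b,b)=\sum_y\big\|\mathbf 1[f_a=y]-\mathbf 1[f_b=y]\big\|_*^2.$$

**Lemma A.3.** *If $\mathbb P(f_a\ne f_b)\ge\epsilon$, then $D(a,b)\ge\zeta$.*

*Proof.* There are at most $|Q|$ answers. For one of them, $g=\mathbf 1[f_a=y]-\mathbf 1[f_b=y]$ has $\|g\|_1\ge\epsilon/|Q|\ge\gamma$. This $g$ is a function of the product of the pairs $(a_s(x_s),b_s(x_s))$ in $M\times M$. Theorem 5.4 gives $\|g\|_*\ge\gamma^{C+1}$. ∎

*Proof of Theorem 5.2.* Let $\tau,\tau'$ be the targets and let $\Delta=R_\tau-R_{\tau'}$. By Lemma A.3 and (9),
$$\zeta\le D(\tau,\tau')=\mathbb E\,\Delta(\tilde\tau)-\mathbb E\,\Delta(\tilde\tau')\le2\max_{b\text{ is }k\text{-sparse}}|\Delta(b)|+2\eta.$$
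Some $k$-sparse $b$ therefore has $|\Delta(b)|\ge\zeta/4$. Its success rate is a sum of at most $2^k$ joint advantages of order at most $k$. One of them differs between the targets by at least $2^{-k-2}\zeta\ge c(\epsilon/S)^k$. ∎

### A.5 Proof of Theorem 5.3(a)

We keep the parameters (8), decreasing $\epsilon$ if necessary so that $1/\epsilon$ is an integer. The learner approximately maximizes
$$\Psi(a)=2K(a,\tau)-K(a,a).$$
This is sufficient because $\Psi(\tau)-\Psi(a)=D(a,\tau)$.

**Rollouts.** There are at most $(S|\mathbb T|+1)^{2k}$ compositions that are $2k$-sparse. Estimate each of their success rates by an empirical mean $\widehat R$. By Hoeffding's inequality, polynomially many rollouts make all estimates accurate to within $\eta$, with probability at least $1-\delta$. Assume this event. No further rollouts are used.

**Statistics of a prefix.** For $a\in\mathbb T^s$, define two distributions on $Q^2$:

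- $U(a)$ is the joint law of the state of $a$ on $x$ and the state of $a$ on $x'$.
- $W(a)$ is the joint law of the state of $\tau_1\cdots\tau_s$ on $x$ and the state of $a$ on $x'$.

The learner can compute $U(a)$ by multiplying $s$ stochastic matrices. The distribution $W(a)$ is used only in the analysis.

For a continuation $b\in\mathbb T^{S-s}$, let $r_b(a)=\mathbb E\,R_\tau(\tilde ab)$. Because symbols are independent, $r_b(a)$ is a linear function of $W(a)$, and $K(ab,ab)$ is a linear function of $U(a)$. In both cases the coefficients lie in $[0,1]$ and do not depend on $a$.

For $k$-sparse $b$, define
$$\hat r_b(a)=\mathbb E\big[\widehat R(\tilde ab)\,\mathbf 1[\tilde a\text{ keeps at most }k\text{ steps}]\big],$$
where $\tilde a$ is replaced by its equivalent $k$-sparse sequence. By (9),
$$|\hat r_b(a)-r_b(a)|\le2\eta.\tag{10}$$
This expectation is computable in polynomial time. Sum over the kept set and over the values in $M$ of the at most $k+1$ constant stretches, whose laws are obtained by convolution.

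For prefixes of equal length, define
$$d(a,a')=\max\Big\{\|U(a)-U(a')\|_{\ell_1},\ \max_{b\text{ is }k\text{-sparse}}|\hat r_b(a)-\hat r_b(a')|\Big\}.$$

**The search.** Let $\mathcal B_0$ contain the empty prefix. For $s=1,\dots,S$, form all extensions $a\sigma$ with $a\in\mathcal B_{s-1}$ and $\sigma\in\mathbb T$. Greedily choose a maximal subset $\mathcal B_s$ whose pairwise distances exceed $5\eta$. Output the $\hat a\in\mathcal B_S$ that maximizes $2\hat r_\emptyset(a)-K(a,a)$, where $\emptyset$ is the empty continuation.

**Running time.** Suppose that $\|U(a)-U(a')\|_{\ell_1}\le\eta$ and $\|W(a)-W(a')\|_{\ell_1}\le\eta$. Then $d(a,a')\le5\eta$ by (10). Partition $[0,1]^{2|Q|^2}$ into cubes of side $\eta/|Q|^2$. Each cube contains $(U(a),W(a))$ for at most one $a\in\mathcal B_s$, so
$$|\mathcal B_s|\le\big(1+|Q|^2/\eta\big)^{2|Q|^2}.$$
The learner stops with an arbitrary output if this bound is exceeded, which can happen only when an estimate is inaccurate. All numbers are rationals of polynomial bit length, so the running time is polynomial.

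**Accuracy.** Suppose $d(a,a')\le5\eta$, and let $b$ be any continuation. Then $|K(ab,ab)-K(a'b,a'b)|\le5\eta$. Also,
$$K(ab,\tau)=\mathbb E\,r_{\tilde b}(a).$$
Except with probability $\eta$, the sequence $\tilde b$ is equivalent to a $k$-sparse one. In that case, (10) gives $|r_{\tilde b}(a)-r_{\tilde b}(a')|\le9\eta$. Thus $|K(ab,\tau)-K(a'b,\tau)|\le10\eta$, and
$$|\Psi(ab)-\Psi(a'b)|\le25\eta.\tag{11}$$

Start with the empty prefix $a^0$. By maximality of $\mathcal B_s$, there is $a^s\in\mathcal B_s$ with $d(a^s,a^{s-1}\tau_s)\le5\eta$. Applying (11) with $b=\tau_{s+1}\cdots\tau_S$ at each step gives $\Psi(a^S)\ge\Psi(\tau)-25S\eta$. The final scores are accurate to within $4\eta$, so
$$D(\hat a,\tau)=\Psi(\tau)-\Psi(\hat a)\le(25S+8)\eta\le33S\gamma\zeta<\zeta.$$
By Lemma A.3, $\hat a$ has error less than $\epsilon$. ∎

### A.6 Proofs of Theorem 5.3(b) and Proposition 6.3

**Lemma A.4.** *Let $Y_1,\dots,Y_n:\Sigma^S\to\mathbb Z_p$. Suppose the matrix with entries $p\,\mathbb P(Y_i=Y_j)-1$ has operator norm at most $\Gamma$. A learner receives $G$-valued feedback about $(x,Y_i(x))$ on $N$ prompts and outputs an index. If $P_i$ is its probability of outputting $i$ when the target is $Y_i$, then*
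$$\sum_iP_i^2\le e(\Gamma GN+1).$$

*Proof.* By convexity, we may fix the learner's internal randomness. Let $\mathbb P_0$ be the reference law in which the label $y\in\mathbb Z_p$ is uniform and independent of $x$. Under target $i$, the pair $(x,y)$ has relative density $1+H_i$, where $H_i=p\mathbf 1[y=Y_i(x)]-1$. The matrix in the statement is the Gram matrix of the $H_i$. Hence, for every function $h$,
$$\sum_i\big(\mathbb E_0[H_ih]\big)^2\le\Gamma\,\mathbb E_0[h^2].\tag{12}$$

Let $\phi_t$ be the feedback function in round $t$. The conditional chi-squared divergence of its value under target $i$ from its value under $\mathbb P_0$ is
$$\chi_{i,t}=\sum_v\frac{\big(\mathbb E_0[H_i\mathbf 1[\phi_t=v]]\big)^2}{\mathbb P_0(\phi_t=v)},$$
where the sum is over values of positive probability. By (12), $\sum_i\chi_{i,t}\le\Gamma G$ on every history.

Fix $i$, and let $T_i$ be the largest $t\le N$ with $\sum_{t'\le t}\chi_{i,t'}\le1$. This is a stopping time because $\chi_{i,t}$ is determined before round $t$. Let $Z_t$ be the likelihood ratio of the first $t$ observations. Under $\mathbb P_0$, the process $Z_t^2/\prod_{t'\le t}(1+\chi_{i,t'})$ is a martingale with mean one. Therefore $\mathbb E_0Z_{T_i}^2\le e$.

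Let $\mathcal E_i$ be the event that either $T_i<N$, or $T_i=N$ and the output is $i$. It is determined at time $T_i$, so Cauchy–Schwarz gives
$$P_i^2\le\big(\mathbb E_0[Z_{T_i}\mathbf 1_{\mathcal E_i}]\big)^2\le e\,\mathbb P_0(\mathcal E_i).$$
On any history, at most $\Gamma GN$ indices have $T_i<N$, and one index is output. Summing over $i$ proves the lemma. ∎

**The hard targets.** Let $m$ cycle $c_0,\dots,c_{p-1}$. By Assumption 4.1, choose $u,v\in M$ such that $q_0u=c_0$ and $\psi(i):=\mathrm{out}(c_iv)$ is not constant. Fix one symbol, and let $\xi_s$ indicate that $x_s$ equals it.

For $A\subseteq\{1,\dots,S\}$, let $\tau_A$ apply $m^{\xi_s}$ at the steps in $A$ and idle elsewhere, with $u$ prepended to the first task and $v$ appended to the last. Then
$$f_{\tau_A}=\psi(Y_A),\qquad Y_A=\sum_{s\in A}\xi_s\bmod p.$$
Choose $\kappa\in[1/2,1)$ with $|\mathbb E\,\omega^{\xi_s}|\le\kappa$ for every $p$-th root of unity $\omega\ne1$. By Fourier inversion, a sum of $n$ independent terms $\pm\xi_s$ takes each residue with probability within $\kappa^n$ of $1/p$.

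By Hoeffding's inequality, a Hamming ball of radius $S/4$ contains at most an $e^{-S/8}$ fraction of all subsets. Greedy selection thus gives a family $\mathcal A$ of size $\lfloor\min\{e^{S/8},\kappa^{-S/4}\}\rfloor$ whose members have pairwise symmetric differences of size at least $S/4$. For this family, the matrix in Lemma A.4 has diagonal entries $p-1$ and off-diagonal entries of magnitude at most $p\kappa^{S/4}$. Its norm is at most $2p$.

For distinct $A,A'\in\mathcal A$, we may assume $|A\setminus A'|\ge S/8$. Conditioning on the symbols outside $A\setminus A'$ fixes $Y_{A'}$ and leaves $Y_A$ nearly uniform. As $\psi$ is not constant, for large $S$ we have
$$\mathbb P(f_{\tau_A}\ne f_{\tau_{A'}})\ge\frac1p-\kappa^{S/8}\ge\frac1{2p}>\frac2{5|Q|}.$$
Hence any output, even a randomized one, has error at most $1/(5|Q|)$ for at most one target in the family.

**Conclusion.** Feedback about $(x,f_{\tau_A}(x))$ is also feedback about $(x,Y_A(x))$. Lemma A.4 and Cauchy–Schwarz bound the success probability by
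$$\sum_A\pi_0(\tau_A)P_A\le\sqrt{e\,\alpha\,(2pGN+1)}.$$
This is Proposition 6.3. Taking $\pi_0$ uniform and $G=2$ gives Theorem 5.3(b). ∎

The dichotomy also holds for statistical query learners. The upper bound uses only estimates of expectations. For the lower bound, answer each query $h$ with $|h|\le1$ by $\mathbb E_0h$. By (12), a query of tolerance $\theta$ rules out at most $2p/\theta^2$ targets.

## B Remaining Proofs for Section 6

### B.1 Proof of Corollary 6.1

A labeled example determines the reward of any composition, so the estimates in Appendix A.5 are available. If the target uses only tasks from a known subset of $\mathbb T$, restrict the extensions in the search to that subset. The proof is unchanged, because its accuracy argument extends prefixes only by the target's own tasks. The output then belongs to the same class.

For item 1, we use Schützenberger's theorem: a regular language is star-free if and only if the transition monoid of its minimal automaton is aperiodic. Take this automaton as the library. Each $\alpha\in A$ defines the task that sends $x$ to the transition on $(x,\alpha)$.

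For item 2, let $M$ be all order-preserving maps on the ordered state set. Every orbit of such a map is monotone, so there is no counter. Every state is reachable by a constant map, and Appendix A.5 does not use the second part of Assumption 4.1. Run the learner for each of the constantly many start states and accepting sets, and select the best output on fresh examples. ∎

### B.2 Proof of Proposition 6.2

Use the states $(0,0)$ and $(i,c)$ for $1\le i\le r$ and $c\in\{0,1\}$. Start at $(0,0)$ and answer with $c$. For $b\in\{0,1\}$, let $m_b$ send $(i,c)$ to $(i+1,c\oplus b)$ when $i<r$, and fix the states with $i=r$. Let these two maps generate $M$.

Every operation either increases $i$ or fixes the state, so the library is counter-free. All states are reachable, and states with different $c$ have different answers. For $i<i'$, the operation $m_0^{r-i-1}m_1$ distinguishes $(i,c)$ from $(i',c)$. Thus Assumption 4.1 holds.

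Applying $x\mapsto m_x$ at $r$ chosen steps computes the parity of those bits. Distinct parities agree with probability $1/2$, so error at most $1/5$ identifies the target. Lemma A.4 applies with $p=2$, $\Gamma=1$ and $G=2$, and gives $\frac14\binom Sr\le e(2N+1)$.

Finally, an $(r-1)$-sparse composition ignores at least one relevant bit, so its success rate is exactly $1/2$. All joint advantages of orders $1,\dots,r-1$ are therefore zero. ∎

### B.3 Proof of Proposition 6.4

Call a rollout *informative* if steps $2,\dots,S$ all apply the keep operation on its prompt. The answer of any other rollout does not depend on $x_1$. Its reward is therefore a fair coin, given the history, the selected tasks and $x_2,\dots,x_S$.

Couple the true run to an auxiliary run in which each informative rollout receives a fresh fair coin as its reward. Every reward in the auxiliary run is then a fair coin, independent of the history and the selected tasks. The initialization and the update rule are symmetric under relabeling the nine tasks separately at each step. Each composition sampled in the auxiliary run is thus marginally uniform on $\mathbb T^S$, and it is independent of its prompt. It is informative with probability $3^{1-S}$.

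Add one test rollout after the $N$ training rollouts. The two runs agree unless one of these $N+1$ auxiliary rollouts is informative. The auxiliary test reward has mean $1/2$, so the true one has mean at most $1/2+(N+1)3^{1-S}$. ∎
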